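\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{lmodern}
\usepackage[a4paper,hmargin=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\zerob}{\mathbf{0}}
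\newcommand{\oneb}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[Small representations of conditional SAGE cones]{Exact second-order
representations of polynomial size for conditional SAGE cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The conditional SAGE cone of a polyhedron $X$ is a sum of power cones, one
for each reduced sublinear circuit. There can be exponentially many summands,
and none of them can be omitted. We show that if $X$ is bounded and the
integer exponents are in general position, the cone nevertheless has an exact
second-order representation whose size is polynomial in the binary length of
the data, in every dimension.

For unbounded $X$, the degree of our bound grows only with the dimension of
the recession cone. Such a dependence is necessary: for one and the same
sequence of supports, the cone of the cube $[-1,1]^n$ has second-order
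representations of polynomial size, whereas the cone of the non-negative
orthant needs semidefinite representations of size $2^{n^{\Omega(1)}}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $\cA\subset\Z^n$ consist of $m\ge 2$ points, and let $X\subset\R^n$ be a
non-empty polyhedron with integer normal vectors. For $\gamma\in\R^n$, write
$E_\gamma(x)=\exp(\gamma^Tx)$. A \emph{signomial} is a real linear combination
of such functions. For $\beta\in\cA$, set
\[
 C_X(\cA,\beta)=\Big\{f=\sum_{\alpha\in\cA}c_\alpha E_\alpha \,:\,
 f\ge 0\text{ on }X,\ c_\alpha\ge 0\text{ for }\alpha\ne\beta\Big\}.
\]
The Minkowski sum $C_X(\cA)=\sum_{\beta\in\cA}C_X(\cA,\beta)$ is the
\emph{conditional SAGE cone} of Murray, Chandrasekaran and Wierman \cite{mcw}.
For $X=\R^n$ it is the SAGE cone of Chandrasekaran and Shah \cite{cs}, which
corresponds to the sums of non-negative circuit polynomials of Iliman and
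de Wolff \cite{idw}; see also Reznick \cite{reznick}.

Two exact descriptions of $C_X(\cA)$ are known. The first is a relative
entropy program with $O(m^2)$ entropy terms \cite{mcw}. It is small, but it
uses the logarithm, although the cone is semialgebraic. The second is due to
Murray, Naumann and Theobald \cite{mnt}, who write $C_X(\cA)$ as a sum of
power cones indexed by the \emph{reduced sublinear circuits} of $\cA$ with
respect to $X$. It is algebraic, and it shows that $C_X(\cA)$ can be
represented by second-order cones. But no summand can be omitted, and the
number of summands can be exponential in $n$. Naumann and Theobald \cite{nt}
gave criteria for recognizing and enumerating these circuits, with the orthant
$\R^n_+$ and the cube $[-1,1]^n$ as the model cases of a conic and a non-conic
set. This leaves two basic questions.
\begin{enumerate}
\item Must an exact second-order or semidefinite description of $C_X(\cA)$
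pay for every reduced sublinear circuit?
\item Is the answer the same for the cube and for the orthant?
\end{enumerate}

The exact second-order representations in the literature treat the circuits
one at a time. This applies to the unconstrained constructions of Averkov
\cite{averkov}, of Wang and Magron \cite{mw,wm} and of Naumann and Theobald
\cite{nt-scone}, and to the constrained one in \cite{mnt}. Their size bounds
are proportional to a number of circuits. Small second-order programs are
obtained by approximating the logarithm in the entropy program, as in Fawzi,
Saunderson and Parrilo \cite{fsp}, but they describe a different cone.

We answer both questions in the negative. On a bounded set, exponentially many
arithmetic-geometric inequalities can be derived without any loss from one
short list of quadratic inequalities.

\subsection*{Contributions}
Let $X$ be given by $p$ inequalities, and let $\tau$ bound the bit length of
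the entries of the exponent differences and of the normal vectors.

1. If $X\subset[-R,R]^n$ and $\cA$ is in general position, then $C_X(\cA)$ has
an explicit, exact representation by
\[
 O\big(m(m+p)(n\tau+n\log n+\log R)\big)
\]
three-dimensional second-order cones. See Theorem~\ref{th:polytope}, and
Theorem~\ref{th:core} for the underlying Positivstellensatz.

2. For every polyhedron and every support, there is a representation of size
$\kappa L^{O(d+1)}$. Here $L$ measures the length of the data, $d$ is the
dimension of the recession cone of $X$, and $\kappa$ counts linear subspaces
spanned by circuits. In general position, $\kappa=1$. See
Theorem~\ref{th:polyhedron}.

3. There are supports in general position for which the cube has
$2^{n^{\Omega(1)}}$ reduced sublinear circuits and a representation of
polynomial size, while every semidefinite representation for the orthant has
size $2^{n^{\Omega(1)}}$. See Theorem~\ref{th:separation}. For certificates of
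the sparse form that we construct, general position cannot simply be dropped
either, see Proposition~\ref{pr:special}.

\smallskip
Several ingredients have predecessors. Taking repeated square roots to reach
a scale at which the exponential function is almost linear is the basis of the
approximations in \cite{fsp}, and Tarasov and Vyalyi \cite{tv} simulate
arithmetic circuits by semidefinite programs at such a scale. The link between
lifts and uniform certificates is due to Gouveia, Parrilo and Thomas
\cite{gpt} and to Scheiderer \cite{sch-shadows}. Weighted squares of
differences also underlie Scheiderer's second-order representations of planar
convex sets \cite{sch-plane}. The new point here is that the squares gained in
passing to the small scale absorb the entire linearization error, and that the
same few squares certify this for all circuits.

Section~\ref{se:prelim} fixes the terminology. Section~\ref{se:positive}
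reduces the problem to arithmetic-geometric inequalities with a zero in $X$,
and Section~\ref{se:core} certifies these simultaneously. The representations
of $C_X(\cA)$ follow in Section~\ref{se:polyhedra} and the lower bounds in
Section~\ref{se:lower}. Open questions are collected in
Section~\ref{se:conclusion}.

\section{Preliminaries}\label{se:prelim}

We write $e^{(i)}$ for the $i$-th unit vector and $\oneb$ for the all-ones
vector. Throughout,
\[
 X=\{x\in\R^n \,:\, a_j^Tx\le b_j\text{ for }1\le j\le p\}\ne\emptyset,
 \qquad a_j\in\Z^n\setminus\{\zerob\},\quad b_j\in\R.
\]
The integer $\tau\ge1$ is such that all entries of the vectors $a_j$ and
$\alpha-\beta$, for $\alpha,\beta\in\cA$, have absolute value less than
$2^\tau$. Let $V$ be the linear span of the recession cone $\rec X$, let
$d=\dim V$, and let $R\ge2$ be an integer with $X\subset V+[-R,R]^n$. If the
$b_j$ are rational, $\log R$ can be chosen polynomial in the encoding length of
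the inequalities. Rational exponents reduce to integer ones by rescaling $x$.

\subsection{Sublinear circuits}
We recall the notions of \cite{mnt,nt}. Let $\sigma_X$ be the support function
of $X$. Let $N_\beta$ be the cone of all $\lambda\in\R^\cA$ with coordinate sum
zero and $\lambda_\alpha\ge0$ for $\alpha\neq\beta$, and put
$\cA\lambda=\sum_\alpha\lambda_\alpha\alpha$. A vector $\lambda\in N_\beta$
with $\lambda_\beta=-1$ is a (normalized) \emph{sublinear circuit}, or
\emph{$X$-circuit}, if $\sigma_X(-\cA\lambda)$ is finite and $\lambda$ is not
relatively interior to a two-dimensional subcone of $N_\beta$ on which
$\sigma_X(-\cA\,\cdot)$ is linear. The vectors
$(\lambda,\sigma_X(-\cA\lambda))$ of all $X$-circuits, together with
$(\zerob,1)$, generate the \emph{circuit graph}. An $X$-circuit is
\emph{reduced} if its vector spans an extreme ray of this cone.

\begin{proposition}[\cite{mnt}, see also {\cite[Section 2.3]{nt}}]
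\label{pr:mnt}
Suppose that the functions $E_\alpha$, $\alpha\in\cA$, are linearly independent
on $X$ and that an $X$-circuit exists. Then $C_X(\cA)$ is the sum of the cones
\[
 \Big\{\sum_{\alpha}c_\alpha E_\alpha \,:\,
 c_\alpha\ge0\text{ for }\alpha\ne\beta,\
 \prod_{\lambda_\alpha>0}(c_\alpha/\lambda_\alpha)^{\lambda_\alpha}
 \ge-c_\beta\exp\sigma_X(-\cA\lambda)\Big\}
\]
over all $\beta\in\cA$ and all reduced $X$-circuits $\lambda\in N_\beta$, and no
summand can be omitted.
\end{proposition}

\subsection{Lifts}
Let $\Sym^s_+$ be the cone of positive semidefinite $s\times s$-matrices. The
cone $\Sym^2_+$ is isomorphic to the three-dimensional second-order cone. A
\emph{second-order lift of size $s$} of a cone $C$ is a representation
$C=\pi(\cL\cap(\Sym^2_+)^s)$ with a linear subspace $\cL$ and a linear map
$\pi$. A \emph{semidefinite lift of size $s$} is defined in the same way with
$\Sym^s_+$. A second-order lift of size $s$ gives a semidefinite lift of size
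$2s$. Sizes add under Minkowski sums. Imposing linear equations costs nothing,
and each linear inequality costs one factor.

We need the tower of variables of Ben-Tal and Nemirovski \cite{bn} in the
following form.

\begin{lemma}\label{le:mean}
Let $\xi_1,\dots,\xi_r$ be positive rational numbers with sum $1$ and common
denominator $D$. The cone
$\{(c,c_0)\in\R^r_+\times\R : \prod_i(c_i/\xi_i)^{\xi_i}\ge-c_0\}$ has a
second-order lift of size $O(r\log(2D))$.
\end{lemma}

\begin{proof}
Choose $t$ with $D\le2^t<2D$. The condition says that some $w\ge\max\{0,-c_0\}$
is at most the geometric mean of $2^t$ numbers, namely $D\xi_i$ copies of
$c_i/\xi_i$ for each $i$ and $2^t-D$ copies of $w$. Place them on the leaves of
a complete binary tree, with copies of the same variable next to each other.
Bound a non-negative variable at each inner node by the geometric mean of its
children. A node whose leaves all carry one variable can be replaced by that
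variable, and each level has at most $r$ other nodes.
\end{proof}

A \emph{block} on a set $Y\subset\R^n$ is a pair $(h,\varphi)$ of signomials
with $h\ge0$ on $Y$. For a finite list $\cB$ of blocks on $Y$, let
\[
 \cK(\cB)=\Big\{\sum_{(h,\varphi)\in\cB}h\cdot q_{h,\varphi}(\varphi)\,:\,
 q_{h,\varphi}\in\R[z]\text{ non-negative on }\R,\ \deg q_{h,\varphi}\le2\Big\}.
\]
All elements of $\cK(\cB)$ are non-negative on $Y$. Since the non-negative
univariate quadratics form a copy of $\Sym^2_+$, this cone has a second-order
lift of size $|\cB|$.

\section{Positive circuits and general position}\label{se:positive}

Let $G$ be a finite family of vectors in $\R^n$, with repetitions allowed. A
vector $\nu\in\R^G_+$ is \emph{balanced} if $\sum_g\nu_g=1$ and
$\sum_g\nu_gg=\zerob$. For balanced $\nu$ and $y\in\R^n$, the signomial
\[
 F_{\nu,y}(x)=\sum_{g\in G}\nu_g\big(\exp(g^T(x-y))-1\big)
\]
vanishes at $y$, and it is non-negative by the arithmetic-geometric inequality.
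The vertices of the polytope of balanced vectors are the \emph{positive
circuits} of $G$. Their supports are minimal linearly dependent subfamilies.

Throughout the paper, put
\[
 K=(2^{7\tau}n)^n.
\]
Suppose that $G$ consists of integer vectors with entries of absolute value less
than $2^\tau$. By Hadamard's inequality, the minors of $G$ are bounded in
absolute value by $n^{n/2}2^{n\tau}\le K/(n+1)$. Cramer's rule then gives
\begin{equation}\label{eq:cramer}
 \nu_g\ge1/K\quad\text{for every positive circuit $\nu$ and every $g$ in its
 support.}
\end{equation}

For $\beta\in\cA$, let $G_\beta$ consist of the vectors $\alpha-\beta$ for
$\alpha\in\cA\setminus\{\beta\}$ and the normals $a_1,\dots,a_p$. Call a positive
circuit of $G_\beta$ \emph{proper} if its support does not consist of normals
only. For orientation, note that
$\sigma_X(-\cA\lambda)=\min\{b^T\mu : \mu\ge\zerob,\
\cA\lambda+\sum_j\mu_ja_j=\zerob\}$. Decomposing an optimal pair into positive
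circuits shows that the positive part of each $X$-circuit is, up to scaling, the
restriction of a proper positive circuit.

\begin{definition}
A \emph{flat at $\beta$} is the linear span of the support of a proper positive
circuit of $G_\beta$. Let $\kappa\ge1$ be the least positive integer such that
there are at most $\kappa$ flats at every $\beta\in\cA$. We say that $\cA$ is in
\emph{general position} with respect to $X$ if, for all $\alpha\ne\beta$ in
$\cA$, the vector $\alpha-\beta$ lies in no proper linear subspace spanned by
other members of $G_\beta$.
\end{definition}

In general position the only possible flat is $\R^n$, so $\kappa=1$, however many
circuits there are.

\begin{example}
Let $X=[-1,1]^n$. If, for every $\beta$, all square submatrices of the matrix with
columns $\alpha-\beta$, $\alpha\ne\beta$, are non-singular, then $\cA$ is in
general position. The grid $\{1,2,3\}^2$ is not. It has $132$ sublinear circuits
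\cite{nt}, and $\kappa=5$: the flats at the central point are the plane and four
lines.
\end{example}

The next lemma shows that general position is typical once the exponents have
$O(n\log(m+p))$ bits.

\begin{lemma}\label{le:random}
Choose $m$ points independently, each uniformly from some integer translate of
$\{1,\dots,M\}^n$. With probability at least $1-m^2(m+p)^{n-1}/M$, they are
distinct and in general position with respect to $X$.
\end{lemma}

\begin{proof}
There are at most $m^2(m+p)^{n-1}$ ways to select $\alpha$, $\beta$ and a possibly
empty set of at most $n-1$ other members of $G_\beta$. Fix a selection and all
points except $\alpha$. If $\alpha-\beta$ lies in the span of the selected members,
then $\alpha$ lies in a fixed affine hyperplane. This has probability at most
$1/M$.
\end{proof}

It suffices to certify the functions $F_{\nu,y}$ whose zero $y$ lies in $X$. The
certifying cone may contain many other signomials.

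\begin{lemma}\label{le:reduction}
Let $\cK$ be a cone of signomials that are non-negative on $X$, with a second-order
lift of size $s$. Suppose that $F_{\nu,y}\in\cK$ for all $y\in X$ and all proper
positive circuits $\nu$ of $G_\beta$. Then $C_X(\cA,\beta)$ has a second-order lift
of size at most $s+2m+p$.
\end{lemma}

\begin{proof}
Let $\cK'$ be generated by $\cK$, the functions $E_{\alpha-\beta}$ for
$\alpha\in\cA$, and the functions $h_j=1-\exp(a_j^Tx-b_j)$. We claim that
\begin{equation}\label{eq:section}
 C_X(\cA,\beta)=\Big\{f=\sum_{\alpha\in\cA}c_\alpha E_\alpha\,:\,
 f/E_\beta\in\cK',\ c_\alpha\ge0\text{ for }\alpha\ne\beta\Big\},
\end{equation}
which implies the lemma. The inclusion $\supset$ holds because $\cK'$ consists of
functions that are non-negative on $X$.

Conversely, let $f\in C_X(\cA,\beta)$ and write
$f_0=f/E_\beta=c_\beta+\sum_{g\in J}c_gE_g$, where
$J\subset(\cA-\beta)\setminus\{\zerob\}$ and all $c_g>0$. Suppose that some
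$z\in\rec X$ satisfies $g^Tz\le0$ for all $g\in J$, strictly for at least one.
Evaluating at $x+tz$ for $t\to\infty$ shows that $f_0$ stays non-negative on $X$
when the terms with $g^Tz<0$ are deleted. These terms lie in $\cK'$, so we may
assume that there is no such $z$. Then the polyhedron
$\{(g^Tx)_{g\in J}:x\in X\}$ has no non-zero, non-positive recession direction.
Its intersection with each set $\{w : w\le t\oneb\}$ is therefore compact, and
$f_0$ attains its minimum over $X$ at some point $y$.

Put $\omega_g=c_gE_g(y)$ for $g\in J$, and $\omega_g=0$ for the remaining vectors
$g=\alpha-\beta$. By optimality, there are multipliers $\omega_{a_j}\ge0$, zero
unless $a_j^Ty=b_j$, with $\sum_{g\in G_\beta}\omega_gg=\zerob$. Thus $\omega$ is a
non-negative combination of positive circuits. Deleting those that are not proper
only decreases the multipliers, so we may assume that all are proper. Now
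\[
 f_0(x)=f_0(y)+\sum_{g\in G_\beta}\omega_g\big(\exp(g^T(x-y))-1\big)
 +\sum_{j=1}^p\omega_{a_j}h_j(x),
\]
and each of the three parts lies in $\cK'$.
\end{proof}

\section{Simultaneous certificates on a cube}\label{se:core}

The following theorem is the core of the paper. The list of blocks in it depends
neither on $\nu$ nor on $y$.

\begin{theorem}\label{th:core}
Let $G$ be a family of $q\ge1$ vectors in $\Z^n$ with entries of absolute value
less than $2^\tau$. Let $Y=[-R,R]^n$ with $R\ge2$, and let $0<\theta\le1$. There is
a list $\cB$ of
\[
 O\big(q(n\tau+n\log n+\log(R/\theta))\big)
\]
blocks on $Y$ such that $F_{\nu,y}\in\cK(\cB)$ for every $y\in Y$ and every balanced
$\nu$ for which $\{g:\nu_g\ge\theta\}$ spans $\R^n$.
\end{theorem}

The proof divides all exponents by a large power of two $N$. Repeated squaring
expresses $F_{\nu,y}$ as $N$ times the rescaled function plus a sum of squares
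(Lemma~\ref{le:gain}). The rescaled function is only certified to be at least a
negative multiple of a sum of squares $Q$ (Lemma~\ref{le:chain}). But the squares
belonging to any basis in $G$ dominate $Q$ (Lemma~\ref{le:basis}), and for large
$N$ the gain exceeds the loss.

\subsection*{Squared differences}
For $y\in Y$ and a signomial $\varphi$, write
\[
 [\varphi]=(\varphi-\varphi(y))^2 .
\]
If $(h,\varphi)\in\cB$, then $h\cdot[\varphi]\in\cK(\cB)$ for every $y$. We write
$f\preceq f'$ if $f'-f\in\cK(\cB)$. Such relations can be chained, added and
multiplied by non-negative numbers.

\begin{lemma}\label{le:rules}
Let $\varphi$ and $\psi$ be signomials. Each of the following relations holds for
all $y\in Y$ as soon as $\cB$ contains $O(1)$ suitable blocks, which do not depend
on $y$.
\begin{enumerate}
\item $0\preceq[\varphi]$, \ $[\varphi\pm\psi]\preceq2[\varphi]+2[\psi]$, \ and \
$\pm2(\varphi-\varphi(y))(\psi-\psi(y))\preceq[\varphi]+[\psi]$.
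\item If $|\varphi|,|\psi|\le\eta$ on $Y$, then
$[\varphi\psi]\preceq4\eta^2([\varphi]+[\psi])$.
\item If $\varphi\ge9/10$ on $Y$, then $3[\varphi]\preceq[\varphi^2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The differences of the two sides are $[\varphi]$, $[\varphi\mp\psi]$ and
$[\varphi\mp\psi]$.

(2) Let $|\chi|\le\eta$ on $Y$. We have $[\chi^2]=(\chi+\chi(y))^2[\chi]$, and
\[
 4\eta^2-(\chi+\chi(y))^2=
 \big((\eta-\chi)+(\eta-\chi(y))\big)\big((\eta+\chi)+(\eta+\chi(y))\big)
\]
is a non-negative combination of $1$, $\eta-\chi$, $\eta+\chi$ and $\eta^2-\chi^2$.
The four blocks $(h,\chi)$ with these weights $h$ give
$[\chi^2]\preceq4\eta^2[\chi]$. Apply this to $\chi_\pm=(\varphi\pm\psi)/2$. Since
$\varphi\psi=\chi_+^2-\chi_-^2$, part (1) yields
\[
 [\varphi\psi]\preceq2[\chi_+^2]+2[\chi_-^2]\preceq8\eta^2([\chi_+]+[\chi_-])
 =4\eta^2([\varphi]+[\psi]).
\]

(3) Put $h=\varphi-9/10$ and $c=\varphi(y)+9/10\ge9/5$. Then
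$[\varphi^2]-3[\varphi]=(h^2+2ch+c^2-3)[\varphi]$ and $c^2>3$. Use the blocks
$(h^2,\varphi)$, $(h,\varphi)$ and $(1,\varphi)$.
\end{proof}

We build $\cB$ in the course of the proof, by appending the blocks of
Lemma~\ref{le:rules} whenever it is applied. It is only applied to signomials
that do not depend on $y$ or $\nu$.

\subsection*{The small scale}
Let $k_0$ and $t$ be the least positive integers with
\begin{equation}\label{eq:parameters}
 (3/2)^{k_0}\ge32K^5/\theta,\qquad N:=2^t\ge10\cdot2^{k_0}\,n\,2^\tau R,
\end{equation}
and put $\eta=K^{-4}$. Then $k_0<t=O(n\tau+n\log n+\log(R/\theta))$.

Next we choose an addition chain $\Gamma\supset G$. It contains $\zerob$ and the
vectors $\pm e^{(i)}$, which have \emph{depth} $0$. It contains the vectors
$\pm2^ke^{(i)}$ for $k<\tau$, obtained by doubling. By binary expansion of the
absolute values of its entries, each $g\in G$ is a sum of at most $n\tau$ of these
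vectors, and $\Gamma$ contains the partial sums. Thus each $\gamma\in\Gamma$ of
positive depth has a fixed decomposition $\gamma=\gamma'+\gamma''$ into elements
of $\Gamma$ of smaller depth, and all depths are less than $2n\tau$. All entries
have absolute value less than $2^\tau$. Hence $|\Gamma|\le K$, and also
$|\Gamma|=O(qn\tau)$.

For $\gamma\in\Gamma$, define
\[
 \eps_\gamma=E_{\gamma/N}-1,\qquad
 \ell_\gamma=\sum_{i=1}^n\gamma_i\eps_i,\qquad
 \rho_\gamma=\eps_\gamma-\ell_\gamma,
\]
where $\eps_i$ abbreviates $\eps_{e^{(i)}}$. By \eqref{eq:parameters},
\begin{equation}\label{eq:small}
 |\gamma^Tx|/N\le2^{-k_0}/10\quad\text{and hence}\quad
 |\eps_\gamma(x)|\le2^{-k_0}\le\eta\qquad\text{for }x\in Y.
\end{equation}
The counterparts of $\eps_\gamma$ and $\rho_\gamma$ centered at $y$ are
\[
 u_\gamma=\exp\big(\gamma^T(x-y)/N\big)-1
 =\frac{\eps_\gamma-\eps_\gamma(y)}{1+\eps_\gamma(y)},\qquad
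 r_\gamma=u_\gamma-\sum_{i=1}^n\gamma_iu_{e^{(i)}}.
\]
Finally, put
\[
 P=\sum_{i=1}^n[\eps_i],\qquad Q=\sum_{\gamma\in\Gamma}[\eps_\gamma].
\]
We append the blocks $(1,\eps_\gamma)$ and $(1,\ell_\gamma)$ for all
$\gamma\in\Gamma$. Then $0\preceq[\ell_\gamma]$, $0\preceq[\eps_i]\preceq P$ and
$0\preceq[\eps_\gamma]\preceq Q$.

\begin{lemma}\label{le:chain}
With $O(|\Gamma|)$ further blocks, every $\gamma\in\Gamma$ satisfies
\[
 [\ell_\gamma]\preceq KP,\qquad[\rho_\gamma]\preceq K\eta^2Q,\qquad
 -r_\gamma\preceq KQ.
\]
\end{lemma}

\begin{proof}
Let $(\gamma',\gamma'')$ be one of the fixed decompositions or one of the pairs
$(e^{(i)},-e^{(i)})$. There are at most $|\Gamma|$ such pairs. By
\eqref{eq:small}, we have $(1+\eps_{\gamma'}(y))(1+\eps_{\gamma''}(y))\ge1/2$. So
parts (2) and (1) of Lemma~\ref{le:rules}, applied to $\eps_{\gamma'}$ and
$\eps_{\gamma''}$, give
\begin{equation}\label{eq:products}
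 [\eps_{\gamma'}\eps_{\gamma''}]\preceq8\eta^2Q,\qquad
 \pm u_{\gamma'}u_{\gamma''}\preceq2Q.
\end{equation}
We prove the three relations with $10^{k+1}$ in place of $K$ for all $\gamma$ of
depth at most $k$. This suffices, since $10^{2n\tau}\le K$.

For $\gamma=\zerob$ and $\gamma=e^{(i)}$, the functions $\rho_\gamma$ and
$r_\gamma$ vanish. For $\gamma=-e^{(i)}$, we have
$\rho_\gamma=-\eps_\gamma\eps_{-\gamma}$ and $r_\gamma=-u_\gamma u_{-\gamma}$, and
\eqref{eq:products} applies. In all these cases $[\ell_\gamma]\preceq P$.

For $\gamma=\gamma'+\gamma''$, the functional equation of the exponential function
gives
\[
 \ell_\gamma=\ell_{\gamma'}+\ell_{\gamma''},\qquad
 \rho_\gamma=\rho_{\gamma'}+\rho_{\gamma''}+\eps_{\gamma'}\eps_{\gamma''},\qquad
 r_\gamma=r_{\gamma'}+r_{\gamma''}+u_{\gamma'}u_{\gamma''}.
\]
From Lemma~\ref{le:rules}(1) and \eqref{eq:products} we obtain
\[
 [\ell_\gamma]\preceq2[\ell_{\gamma'}]+2[\ell_{\gamma''}],\qquad
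 [\rho_\gamma]\preceq4[\rho_{\gamma'}]+4[\rho_{\gamma''}]+16\eta^2Q,\qquad
 -r_\gamma\preceq-r_{\gamma'}-r_{\gamma''}+2Q.
\]
Since $8\cdot10^{k+1}+16\le10^{k+2}$, the induction is complete.
\end{proof}

There may be exponentially many bases in $G$. The next lemma handles all of them
with the same blocks.

\begin{lemma}\label{le:basis}
With $O(|\Gamma|+qn)$ further blocks, every basis $S\subset G$ of $\R^n$ satisfies
\[
 Q\preceq8K^4Q_S,\qquad\text{where }Q_S=\sum_{g\in S}[\eps_g].
\]
\end{lemma}

\begin{proof}
Append the blocks $(1,K\ell_g\pm\eps_i)$ for all $g\in G$ and $1\le i\le n$. Write
$e^{(i)}=\sum_{g\in S}w_{ig}g$, so that $\eps_i=\sum_{g\in S}w_{ig}\ell_g$. By
Cramer's rule, $|w_{ig}|\le K/n$. Expanding the squares, we find
\begin{align*}
 0\ \preceq\ &\sum_{i=1}^n\sum_{g\in S}|w_{ig}|\,
 \big[K\ell_g-\operatorname{sgn}(w_{ig})\eps_i\big]\\
 =\ &K^2\sum_{g\in S}\sum_{i=1}^n|w_{ig}|\,[\ell_g]-2KP
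 +\sum_{i=1}^n\sum_{g\in S}|w_{ig}|\,[\eps_i]
 \ \preceq\ K^3\sum_{g\in S}[\ell_g]-KP.
\end{align*}
Next, append the blocks for
$[\ell_\gamma]\preceq2[\eps_\gamma]+2[\rho_\gamma]$ and
$[\eps_\gamma]\preceq2[\ell_\gamma]+2[\rho_\gamma]$, for all $\gamma\in\Gamma$.
With Lemma~\ref{le:chain} and $|\Gamma|\le K$, these give
\[
 P\preceq K^2\sum_{g\in S}[\ell_g]\preceq2K^2Q_S+2nK^3\eta^2Q,\qquad
 Q\preceq2K^2P+2K^2\eta^2Q.
\]
Hence $Q\preceq4K^4Q_S+(4nK^5+2K^2)\eta^2Q$. The coefficient of $Q$ on the right is
at most $6K^{-2}\le1/2$, and the claim follows.
\end{proof}

\subsection*{Returning to the original scale}

\begin{lemma}\label{le:gain}
With $O(qt)$ further blocks, every $g\in G$ satisfies
\[
 u_g+\tfrac14(3/2)^{k_0}[\eps_g]\ \preceq\ \tfrac1N\big(\exp(g^T(x-y))-1\big).
\]
\end{lemma}

\begin{proof}
For $0\le k\le t$, put $\varphi_k=E_{2^kg/N}$ and $v_k=\varphi_k/\varphi_k(y)-1$.
Then $v_0=u_g$, $v_t=\exp(g^T(x-y))-1$ and $v_{k+1}=2v_k+v_k^2$. Therefore
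\[
 \frac{v_t}{N}=u_g+\sum_{k=0}^{t-1}2^{-k-1}v_k^2,\qquad
 v_k^2=\frac{[\varphi_k]}{\varphi_k(y)^2}.
\]
With the blocks $(1,\varphi_k)$, every term of the sum lies in $\cK(\cB)$. We keep
only the term $k=k_0$. For $k\le k_0$, \eqref{eq:small} gives
$|\log\varphi_k|\le1/10$ on $Y$, so that $\varphi_k\ge9/10$ and $\varphi_k^2\le2$
there. As $\varphi_{k+1}=\varphi_k^2$, Lemma~\ref{le:rules}(3) yields
$3^{k_0}[\eps_g]=3^{k_0}[\varphi_0]\preceq[\varphi_{k_0}]\preceq2v_{k_0}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:core}]
The list constructed above has $O(|\Gamma|+qn+qt)$ blocks, as required. Let $\nu$
be balanced, and let $S\subset G$ be a basis with $\nu_g\ge\theta$ for $g\in S$.
Since $\sum_g\nu_gg=\zerob$, we have $\sum_g\nu_gu_g=\sum_g\nu_gr_g$.
Lemmas~\ref{le:gain}, \ref{le:chain} and \ref{le:basis}, in this order, give
\begin{align*}
 \tfrac1NF_{\nu,y}\ &\succeq\ \sum_{g\in G}\nu_gr_g+\tfrac\theta4(3/2)^{k_0}Q_S
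 \ \succeq\ -KQ+\tfrac\theta4(3/2)^{k_0}Q_S\\
 &\succeq\ \big(\tfrac\theta4(3/2)^{k_0}-8K^5\big)Q_S .
\end{align*}
The last coefficient is non-negative by \eqref{eq:parameters}.
\end{proof}

We will also need a version for rational vectors in a subspace.

\begin{corollary}\label{co:rational}
Let $G$ be a finite family in $\Q^n$, let $R'\ge2$ and $0<\theta\le1$, and let
$Y\subset\R^n$ be a set on which $|g^Tx|\le R'$ for all $g\in G$. There is a list
$\cB$ of blocks on $Y$, of length polynomial in $\log(R'/\theta)$ and the encoding
length of $G$, such that $F_{\nu,y}\in\cK(\cB)$ for every $y\in Y$ and every
balanced $\nu$ for which $\{g:\nu_g\ge\theta\}$ spans $\lin G$.
\end{corollary}

\begin{proof}
If $\lin G=\{\zerob\}$, then $F_{\nu,y}=0$. Otherwise, choose a basis
$g_1,\dots,g_r\in G$ of $\lin G$, and let $D$ be the least common denominator of
the coordinates of all $g\in G$ in this basis. The map
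$x\mapsto x'=(g_i^Tx/D)_{i\le r}$ sends $Y$ into $[-R',R']^r$. Moreover,
$g^Tx=(g')^Tx'$ with vectors $g'\in\Z^r$ of polynomial bit length. Apply
Theorem~\ref{th:core} to these vectors and substitute $x'$ into the blocks.
\end{proof}

\section{Second-order lifts for polyhedral sets}\label{se:polyhedra}

\begin{theorem}\label{th:polytope}
Let $X\subset[-R,R]^n$ be a polytope, and let $\cA$ be in general position with
respect to $X$. Then $C_X(\cA)$ has a second-order lift of size
\[
 O\big(m(m+p)(n\tau+n\log n+\log R)\big).
\]
\end{theorem}

\begin{proof}
Fix $\beta\in\cA$. The support of every proper positive circuit of $G_\beta$ spans
$\R^n$, and its weights are at least $1/K$ by \eqref{eq:cramer}. Hence
Theorem~\ref{th:core}, with $G=G_\beta$ and $\theta=1/K$, provides a cone $\cK$ as
in Lemma~\ref{le:reduction}. Sum the resulting lifts over $\beta$.
\end{proof}

The linear equations of this lift arise by comparing coefficients in
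\eqref{eq:section}. Every signomial in a block has $O(n)$ terms, with rational
exponents and coefficients of polynomial bit length. So the lift can be written
down in polynomial time, with the numbers $\exp(-b_j)$ as its only possibly
irrational data. No circuit has to be computed.

For unbounded $X$, we first eliminate the unbounded directions by means of
arithmetic-geometric inequalities with at most $d+1$ positive terms.

\begin{theorem}\label{th:polyhedron}
Let $X$ be a polyhedron whose recession cone has dimension $d$, let
$\cA\subset\Z^n$ be arbitrary, and put $L=m+n+p+\tau+\log R$. Then $C_X(\cA)$ has a
second-order lift of size $\kappa L^{O(d+1)}$, with an absolute constant in the
exponent. If $\cA$ is in general position, the size is $L^{O(d+1)}$.
\end{theorem}

\begin{proof}
Fix $\beta$ and a flat $W$ at $\beta$, and let $G$ consist of the members of
$G_\beta$ in $W$. By Lemma~\ref{le:reduction}, it suffices to find a cone of
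signomials that are non-negative on $X$, with a lift of size $L^{O(d+1)}$, which
contains $F_{\nu,y}$ for all $y\in X$ and all positive circuits $\nu$ of $G$ whose
support spans $W$.

For $\xi\in\R^G$, write $\bar\xi=\sum_g\xi_gg$. Let $\Xi$ be the vertex set of the
polytope
\[
 \Pi=\Big\{\xi\in\R^G_+\,:\,\sum_g\xi_g=1,\ \bar\xi\in V^\perp\Big\}.
\]
Each vertex has at most $d+1$ non-zero entries and is determined by its support.
Thus $|\Xi|\le(m+p)^{d+1}$. The space $V$ is cut out by some of the equations
$a_j^Tx=0$, so the vertices are rational, of encoding length $L^{O(1)}$. The family
$\bar G=(\bar\xi)_{\xi\in\Xi}$ lies in $W\cap V^\perp$. Since
$X\subset V+[-R,R]^n$, we have $|\bar\xi^Tx|\le n2^\tau R$ on $X$. Apply
Corollary~\ref{co:rational} to $\bar G$, with $Y=X$ and $\theta=1/(2nK)$. This gives
a list $\cB$ of $L^{O(d+1)}$ blocks on $X$. For $\xi\in\Xi$, let
\[
 \cK_\xi=\Big\{c_0E_{\bar\xi}+\sum_{\xi_g>0}c_gE_g\,:\,c_g\ge0,\
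 \prod_{\xi_g>0}(c_g/\xi_g)^{\xi_g}\ge-c_0\Big\}.
\]
Its elements are non-negative on $\R^n$ by the arithmetic-geometric inequality, and
it has a lift of size $L^{O(1)}$ by Lemma~\ref{le:mean}. We show that
$\cK(\cB)+\sum_{\xi\in\Xi}\cK_\xi$ is the desired cone.

Let $\nu$ be a positive circuit whose support $S$ spans $W$, and let $\Pi_S$ be the
face of $\Pi$ consisting of the vectors supported in $S$. Any $w\in W\cap V^\perp$
equals $\bar\zeta$ for some $\zeta$ supported in $S$. After subtracting a multiple
of $\nu$, we may assume that $\sum_g\zeta_g=0$. For small $\delta>0$, the point
$\nu+\delta\zeta$ then lies in $\Pi_S$ and is mapped to $\delta w$. Hence there are
vertices $\xi^{(1)},\dots,\xi^{(r)}$ of $\Pi_S$, with $0\le r\le n$, whose images
form a basis of $W\cap V^\perp$. In particular, this space equals $\lin\bar G$.

By \eqref{eq:cramer}, the vector $\nu-\theta\sum_{i\le r}\xi^{(i)}$ is non-negative
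and non-zero, so it is a positive multiple of a point of $\Pi$. We obtain a convex
combination $\nu=\sum_{\xi\in\Xi}\mu_\xi\xi$ with $\mu_{\xi^{(i)}}\ge\theta$ for all
$i$. The vector $\mu$ is balanced for $\bar G$, and
\[
 F_{\nu,y}=F_{\mu,y}+\sum_{\xi\in\Xi}\mu_\xi
 \Big(\sum_g\xi_g\exp(g^T(x-y))-\exp(\bar\xi^T(x-y))\Big).
\]
Here $F_{\mu,y}\in\cK(\cB)$, and the bracket belonging to $\xi$ lies in $\cK_\xi$.
\end{proof}

\begin{remark}
The method also applies to a compact feasible set
$X=\{x: f_j(x)\le1\text{ for all }j\}$ of a geometric program with a strictly
feasible point. Here the $f_j$ are signomials with positive coefficients and integer
exponents. In $G_\beta$, replace the normals by the exponents of the $f_j$, and put
$h_j=1-f_j$. If $\mu_j$ are Lagrange multipliers at the minimizer $y$, give a term
$cE_g$ of $f_j$ the weight $\omega_g=\mu_jcE_g(y)$. The last identity in the proof of
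Lemma~\ref{le:reduction} then holds with $\sum_j\mu_jh_j$ as its third part. So
Corollary~\ref{co:rational} gives a lift of size $\kappa$ times a polynomial in
$\log R$ and the encoding length of the exponents, where $\kappa$ now counts the
spans of all positive circuits of $G_\beta$.
\end{remark}

\section{The cube and the non-negative orthant}\label{se:lower}

In this section, let $n=2k$ and
\[
 v_{ij}=k\big(e^{(i)}+e^{(k+j)}\big)-\oneb\in\Z^n\qquad\text{for }1\le i,j\le k.
\]
We regard $ij$ as an edge of the complete bipartite graph $K_{k,k}$. The vectors
$v_{ij}$ of a perfect matching sum to zero.

\begin{theorem}\label{th:separation}
For every even $n$ there is a set $\cA\subset\Z^n$ with $m=n^3/2+1$ and
$\tau=O(n\log n)$ that is in general position with respect to $[-1,1]^n$, $\R^n_+$
and $\R^n$ and has the following properties.
\begin{enumerate}
\item For $X=[-1,1]^n$, the cone $C_X(\cA)$ has a second-order lift of size
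$O(n^8\log n)$.
\item For $X=\R^n_+$ and for $X=\R^n$, every semidefinite lift of $C_X(\cA)$ has size
at least $2^{n^{1/3-o(1)}}$.
\item There are at least $2^{n^{1/3-o(1)}}$ reduced $[-1,1]^n$-circuits.
\end{enumerate}
\end{theorem}

In particular, the bound of Theorem~\ref{th:polyhedron} cannot be made polynomial in
$d$, even in general position. We derive (2) from a theorem of Cavalar, G\"o\"os,
Riazanov, Sofronova and Sokolov. A \emph{monotone Boolean circuit} is built from
binary AND and OR gates.

\begin{proposition}[{\cite[Theorem 1]{cgrss}}]\label{pr:matching}
A monotone Boolean circuit that decides whether a subgraph of $K_{k,k}$ has a perfect
matching has at least $2^{k^{1/3-o(1)}}$ gates.
\end{proposition}

The first paragraph of the next proof is the known passage from lifts to sums of
squares \cite{gpt,sch-shadows}. The remainder moves to infinity inside the orthant,
which is impossible in a polytope.

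\begin{lemma}\label{le:monomials}
Let $X=\R^n_+$ or $X=\R^n$, and suppose that $C_X(\cA)$ has a semidefinite lift of
size $s$. Then there is a set $B\subset\Q^n$ with $|B|\le s^2$ such that each
$f\in C_{\R^n}(\cA)$ equals
$\sum_{\gamma,\gamma'\in B}H_{\gamma\gamma'}E_{\gamma+\gamma'}$ for some positive
semidefinite matrix $H$.
\end{lemma}

\begin{proof}
View signomials as Laurent polynomials in $z=\exp x$. Write
$C_X(\cA)=\pi(\cL\cap\Sym^s_+)$. After passing to a face of $\Sym^s_+$, we may assume
that $\cL$ contains a positive definite matrix. For $z\ge\oneb$, the functional
$Z\mapsto\pi(Z)(z)$ on $\cL$ is non-negative on $\cL\cap\Sym^s_+$. By conic duality
it has the form $Z\mapsto\tr(U(z)ZU(z)^T)$ with an $s\times s$-matrix $U(z)$, and $U$
can be chosen to be a semialgebraic function of $z$. Let $u(z)$ be the vector of
entries of $U(z)$. The cone $C_{\R^n}(\cA)$ is contained in $C_X(\cA)$ and invariant
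under translations of $x$. So each of its elements $f$ satisfies
\begin{equation}\label{eq:transfer}
 \forall z_0>\zerob\quad\exists H\text{ positive semidefinite}\quad
 \forall z\ge\oneb:\quad f(z/z_0)=u(z)^THu(z),
\end{equation}
where vectors are multiplied and divided entrywise.

Let $\mathbb F$ be the field of Hahn series $\sum_{\gamma\in\Q^n}c_\gamma T^\gamma$
with real coefficients, where $\Q^n$ is ordered lexicographically and $T_1,\dots,T_n$
are infinitely large. This field is real closed. By Tarski's transfer principle
\cite{bcr}, the map $u$ extends to $\mathbb F$, and \eqref{eq:transfer} holds over
$\mathbb F$. For $w\in\R^n_{>0}$, the substitution
$\iota_w:\sum c_\gamma T^\gamma\mapsto\sum c_\gamma w^\gamma T^\gamma$ is an
automorphism of the ordered field $\mathbb F$ that fixes $\R$. Since $u$ is defined
over $\R$, it follows that $u(wT)=\iota_w(u(T))$.

The real span of the entries of $u(T)$ has a basis $(b_\gamma)_{\gamma\in B}$ in which
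$b_\gamma$ has leading term $T^\gamma$. Here $B\subset\Q^n$ has at most $s^2$ elements
and does not depend on $f$. The element
$\tilde b_\gamma(w)=\iota_w(b_\gamma)/T^\gamma$ differs from $w^\gamma$ by an
infinitesimal. Take $z_0=T$ and $z=wT$ in \eqref{eq:transfer}. After a congruence
transformation of $H$, we obtain a positive semidefinite matrix $H'$ over $\mathbb F$
with
\[
 f(w)=\tilde b(w)^TH'\,\tilde b(w)\qquad\text{for all }w\in\R^n_{>0}.
\]
Choose $|B|$ points $w_j$ for which the real matrix $(w_j^\gamma)$ is invertible. Then
the matrix $J$ with columns $\tilde b(w_j)$ has an inverse with finite entries. The
matrix $J^TH'J$ is positive semidefinite with the real diagonal entries $f(w_j)$, so
all its entries are finite. Hence $H'$ has finite entries. Taking standard parts
proves the claim.
\end{proof}

The sets in the following proof are the mediated sets of Reznick \cite{reznick}, with
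rational points allowed as in \cite{wm}.

\begin{lemma}\label{le:boolean}
In the situation of Lemma~\ref{le:monomials}, let $\beta\in\cA$. There is a monotone
Boolean circuit with $O(s^6)$ gates that decides, from the indicator vector of
$I\subset\cA\setminus\{\beta\}$, whether $\beta\in\conv I$.
\end{lemma}

\begin{proof}
Put $D_0=\{2\gamma:\gamma\in B\}\cup\{\beta\}$. Let $D_{i+1}$ consist of the points of
$D_i$ that belong to $I$ or are the midpoint of two distinct points of $D_i$. After at
most $|D_0|$ steps, the sequence stabilizes at a set $D$. Each step takes
$O(|D_0|^2)$ monotone gates. It remains to show that $\beta\in D$ if and only if
$\beta\in\conv I$.

All vertices of $\conv D$ lie in $I$, which gives one implication. Conversely, let
$\beta=\sum_{\alpha\in I}\lambda_\alpha\alpha$ be a convex combination. Take $H$ as in
Lemma~\ref{le:monomials} for $f=\sum_{\alpha\in I}\lambda_\alpha E_\alpha-E_\beta$,
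and put $D'=\{2\gamma:H_{\gamma\gamma}>0\}\cup\{\beta\}$. For
$\delta\in D'\setminus I$, the coefficient of $E_\delta$ in $f$ is strictly smaller
than the contribution of the diagonal of $H$. So $\delta=\gamma+\gamma'$ for some
$\gamma\ne\gamma'$ with $H_{\gamma\gamma'}<0$. As $H$ is positive semidefinite, both
$2\gamma$ and $2\gamma'$ lie in $D'$. Thus $D'\subset D_i$ for all $i$, and
$\beta\in D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:separation}]
Let $m=2nk^2+1=n^3/2+1$ and $M=2m^2(m+2n)^{n-1}$. Start from the origin and, for each
edge $ij$, from the $2n$ points $4nMv_{ij}\pm2nMe^{(l)}$, $1\le l\le n$. By
Lemma~\ref{le:random}, we can add a vector from $\{1,\dots,M\}^n$ to each of these $m$
points so that the resulting set $\cA$ is in general position with respect to the
cube. It is then also in general position with respect to $\R^n_+$ and $\R^n$. We have
$\tau=O(n\log n)$, and (1) follows from Theorem~\ref{th:polytope}.

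Let $\beta$ be the point obtained from the origin, and let $\cA_{ij}$ be the set of
points obtained from the edge $ij$. The elements of $\cA_{ij}-\beta$ have the form
\[
 4nMv_{ij}\pm2nMe^{(l)}+\zeta\qquad\text{with }\|\zeta\|_1<nM.
\]
Every non-zero linear functional is larger at one of these elements than at
$4nMv_{ij}$: choose $l$ and the sign according to a coefficient of largest absolute
value. Hence $4nMv_{ij}\in\conv(\cA_{ij}-\beta)$.

Given a subgraph of $K_{k,k}$, let $I$ be the union of the sets $\cA_{ij}$ over its
edges. If the subgraph has a perfect matching, then $\beta\in\conv I$. If it has none,
then by K\H onig's theorem it has a vertex cover with at most $k-1$ vertices. The
indicator vector $\chi$ of this cover satisfies $\chi^Tv_{ij}\ge1$ for all its edges.
So $\chi^T(\alpha-\beta)\ge4nM-3nM>0$ for all $\alpha\in I$, and $\beta\notin\conv I$.
Now (2) follows from Lemma~\ref{le:boolean} and Proposition~\ref{pr:matching}.

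For $X=\R^n$, each summand in Proposition~\ref{pr:mnt} has a second-order lift of size
polynomial in $n$, by Lemma~\ref{le:mean}. So (2) implies that there are at least
$2^{n^{1/3-o(1)}}$ reduced $\R^n$-circuits. These remain reduced for the cube, as
observed for a planar grid in \cite[Section 6]{nt}. Indeed, the support function of
the cube is positive away from the origin. Hence the $[-1,1]^n$-circuits with
$\cA\lambda=\zerob$ are exactly the $\R^n$-circuits, and the vanishing of the last
coordinate defines a common face of the two circuit graphs. This proves (3).
\end{proof}

\subsection*{Supports in special position}
The proof of Theorem~\ref{th:polytope} places $C_X(\cA,\beta)/E_\beta$ in a cone
$\cK(\cB)$ whose blocks involve polynomially many exponents. Without general position,
this can be impossible. The counting in the following proof resembles the lower bound
of Jerrum and Snir \cite{js} for the permanent.

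\begin{proposition}\label{pr:special}
Let $k\ge5$, $X=[-1,1]^{2k}$ and $\cA=\{\zerob\}\cup\{v_{ij}:1\le i,j\le k\}$. Let
$\cB$ be a list of blocks on $X$ with $C_X(\cA,\zerob)\subset\cK(\cB)$, and let $B$
consist of $\zerob$ and all exponents occurring in $\cB$. Then $|B|\ge2^{k/12}$.
\end{proposition}

\begin{proof}
Call $\gamma\in\R^{2k}$ \emph{concentrated} if more than $3k/4$ of the entries
$\gamma_1,\dots,\gamma_k$ have a common value $\psi(\gamma)$. For a permutation $\pi$,
let $W_\pi$ be the span of the vectors $v_{i\pi(i)}$. Each $\gamma\in W_\pi$ satisfies
$\gamma_i=\gamma_{k+\pi(i)}$ for all $i$. If $\gamma$ is not concentrated, some union
of level sets of $(\gamma_1,\dots,\gamma_k)$ has a cardinality $j$ with
$k/4\le j\le3k/4$. All $\pi$ with $\gamma\in W_\pi$ map this union onto the same set.
So they make up a fraction of at most $\binom kj^{-1}\le2^{-k/4}$ of all permutations.

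Suppose that $|B|^3<2^{k/4}$. Then there is a permutation $\pi$ such that all elements
of $B+B+B$ in $W=W_\pi$ are concentrated. Choose an interior point $y$ of $X$ at which
all non-zero weights $h$ of $\cB$ are positive, and write
$\tilde E_\gamma(x)=\exp(\gamma^T(x-y))$. The signomial
$F=\frac1k\sum_i\tilde E_{v_{i\pi(i)}}-1$ lies in $\cK(\cB)$ and vanishes on
$y+W^\perp$. Hence each non-zero term in its representation is a multiple of
$h\cdot(\varphi-\varphi(y))^2$, where $\varphi-\varphi(y)$ vanishes near $y$ on
$y+W^\perp$. Distinct exponentials on $W^\perp$ are linearly independent on every open
set. So $\varphi-\varphi(y)$ is a linear combination of binomials
$\tilde E_\gamma-\tilde E_{\gamma'}$ with $\gamma,\gamma'\in B$ and
$\gamma-\gamma'\in W$. It follows that $F$ is a linear combination of products
\[
 \tilde E_\delta(\tilde E_\gamma-\tilde E_{\gamma'})(\tilde E_\zeta-\tilde E_{\zeta'}),
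 \qquad\delta,\gamma,\gamma',\zeta,\zeta'\in B,\quad
 \gamma-\gamma',\ \zeta-\zeta'\in W.
\]

Define a linear functional by $\Psi(\tilde E_\gamma)=\psi(\gamma)$ for concentrated
$\gamma\in W$, and $\Psi(\tilde E_\gamma)=0$ for all other $\gamma$. Either none or
all of the four exponents of such a product lie in $W$. In the second case they are
concentrated, so there is an index $i\le k$ at which each of them takes its value
$\psi$. Their alternating sum is zero, so $\Psi$ annihilates the product in both cases.
But $\psi(v_{ij})=-1$ and $\psi(\zerob)=0$, so that $\Psi(F)=-1$. This is a
contradiction.
\end{proof}

\section{Conclusion and outlook}\label{se:conclusion}

The number of reduced sublinear circuits determines the length of the power cone
decomposition of $C_X(\cA)$, but it does not determine the size of the smallest
second-order lift. For supports in general position, this size is polynomial whenever
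the dimension of the recession cone of $X$ is bounded, and it can be exponential for
the orthant.

Proposition~\ref{pr:special} concerns only certificates made of signomials with few
terms. We do not know whether the conditional SAGE cone of the cube has semidefinite
lifts of polynomial size for all integer supports. It is also open whether the factor
$L^{O(d+1)}$ in Theorem~\ref{th:polyhedron} can be replaced by a function of $d$ times
a fixed power of $L$. Finally, the coefficients of our lifts have polynomial bit length
but very different magnitudes, and we make no claim about their numerical behavior.

\end{document}
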